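# A computational lower bound for dense deformable template estimation under learning with errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the deformable template model of Allassonnière, Amit and Trouvé, the maximum a posteriori (MAP) estimator is consistent but is computed only approximately. We show that, if the learning with errors problem is hard, its statistical performance cannot in general be reached in polynomial time. We construct models of increasing size, with Gaussian kernels, regular grids, a known high noise level and the default deformation covariance, also known. On a family of templates in these models, the MAP estimator recovers the template uniformly, up to a translation, from polynomially many images. Yet no polynomial time algorithm can tell the template from its negative, from any polynomial number of images. This rules out efficient estimation even up to an arbitrary warping of the plane. On the same example, efficient classification does essentially no better than chance although the Bayes error vanishes, and the posterior on deformations cannot be sampled efficiently.

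## 1. Introduction

Allassonnière, Amit and Trouvé [1] model an image as a template, moved by a hidden Gaussian vector field and observed with noise on a pixel grid. They prove that the MAP estimator is consistent. To compute it they replace the E step of the EM algorithm by a search for a mode. They observe that this can give wrong templates, and suggest Monte Carlo integration as a remedy. Convergence of such a stochastic algorithm to critical points was proved in [2], with no polynomial bound on the running time. Inconsistency results for estimators based on registration, such as [10], concern particular procedures. None of this excludes a fast algorithm that does as well as the MAP estimator, perhaps from more images.

Exact elastic matching is NP-complete [12]. Approximating the distance between two orbits of a torus is NP-hard, by a reduction from a lattice problem [9]. These results concern adversarial inputs, whereas a statistician receives independent draws from the model and need not register any of them. For random data in related alignment problems, the evidence for computational gaps that we know comes from particular algorithms [5] or from low degree polynomials [13].

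The closest results in method are the lattice based lower bounds for Gaussian mixtures [8] and for periodic neurons [16]. There the hard instance is carried by a high dimensional direction and dense linear forms. Here the only unknown is a function on the plane, and the displacement at a point essentially depends on a few neighboring landmarks.

We show that, under the learning with errors (LWE) assumption [15], the fast algorithm does not exist. To our knowledge this is the first lower bound for template estimation in this model that applies to all polynomial time algorithms.

Our template consists of a small pattern of bright ridges and a faint striped background. The ridges are too noisy to be registered by themselves. Their displacement can be deduced from the background, but doing so amounts to decoding an LWE instance, which is written in the orientations of the stripes. The main difficulty is that an image shows more than the phases of its stripes. It also gives weak, real valued information on the deformation, which a large sample can detect. We prove by an extrapolation argument that this information does not help.

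Sections 2 and 3 give the model and the results. The example is built in section 4 and the lower bound is proved in section 5. The analysis of the MAP estimator is in the appendix.

## 2. The observation model

**2.1. Parameters and likelihood.** Let $\Lambda$ be a grid of pixels in a square $D\subset\mathbb R^2$. Put $G(x)=\exp(-|x|^2/2)$. Given landmarks $(p_k)_{k\le k_p}$ and $(g_k)_{k\le k_g}$, templates and deformations are

$$I_\alpha(x)=\sum_k\alpha_k\,G\Big(\frac{x-p_k}{\sigma_p}\Big),\qquad z_\beta(x)=\sum_k\beta_k\,G\Big(\frac{x-g_k}{\sigma_g}\Big),$$

with $\alpha_k\in\mathbb R$ and $\beta_k\in\mathbb R^2$. An image is

$$y(x)=I_\alpha(x-z_\beta(x))+\sigma\epsilon(x),\qquad x\in\Lambda,$$

where $\beta\sim\mathcal N(0,\Gamma_g)$ and $\epsilon\sim\mathcal N(0,\mathrm{Id})$ are independent. We write $P_J$ for the law of $y$ when the template is $J$, and $q(y|\alpha)$ for the density of $P_{I_\alpha}$.

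Let $M_p$ and $M_g$ be the kernel matrices of the two sets of landmarks. The default choices in [1] are the prior covariance $M_p^{-1}$ for $\alpha$ and the matrix $\Gamma_g^0=M_g^{-1}\otimes\mathrm{Id}_2$ for $\beta$. We take $\Gamma_g=S^2\Gamma_g^0$, where the scalar $S$ only fixes the unit of length. Both $\Gamma_g$ and $\sigma$ are known.

As in the bounded prototype theorem of [1], we impose $|\alpha|\le R$, and we call such templates *admissible*. The MAP estimator is $\hat I_n=I_{\hat\alpha_n}$, where

$$\hat\alpha_n\in\operatorname*{argmax}_{|\alpha|\le R}\ \sum_{i=1}^n\log q(y_i|\alpha)-\tfrac12\alpha^tM_p\alpha .$$

**2.2. The computational assumption.** All objects depend on an integer $d\to\infty$. A quantity is *negligible* if it is $O(d^{-L})$ for every $L$. An algorithm is *efficient* if it is given by classical randomized circuits of size polynomial in $d$. Two random variables are *indistinguishable* if every efficient test accepts them with probabilities that differ negligibly.

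Real inputs are read to polynomially many digits. Our reductions can be carried out with exponentially small numerical errors, whose effect is negligible, so we ignore rounding. Let $\mathbb T=\mathbb R/\mathbb Z$.

**Assumption LWE($c$).** *Let $m=d^3$ and let $N$ be the least power of two with $N\ge d^{2c}$. Let $\bar A\in\mathbb Z_N^{m\times d}$, $s\in\mathbb Z_N^d$ and $U\in\mathbb T^m$ be uniform, and let $\zeta\sim\mathcal N(0,\mathrm{Id}_m)$, all independent. Then*

$$(\bar A,\ \bar As/N+d^{-c}\zeta \bmod 1)\quad\text{and}\quad(\bar A,U)$$

*are indistinguishable.*

This is the usual decision problem with polynomial modulus and inverse polynomial noise rate. It is conjectured to be hard for every fixed $c\ge1$. See [14, 15] for its relation to worst case lattice problems.

## 3. Estimation

The first theorem is unconditional.

**Theorem 1 (Polynomially many images suffice).** *There is a sequence of models as in section 2.1, with $|\Lambda|,k_p,k_g,R,\sigma$ bounded by a power of $d$ and $2k_g<|\Lambda|$, in which $\|\nabla z_\beta\|_\infty\le1/d$ outside an event of negligible probability. There are admissible templates $I=I^A$, indexed by the binary matrices $A$ of size $d^3\times(2d^2+1)$, such that uniformly in $A$*

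$$\sup I\to1,\qquad \inf I\to0. \tag{1}$$

*For a fraction $1-o(1)$ of the matrices $A$, the following hold.*

1. *Let $n\ge d^{c_1}$, where $c_1$ is an absolute constant, and let $y_1^n$ be i.i.d. under $P_J$ with $J\in\{I,-I\}$. With probability $1-o(1)$,*
$$\inf_{\tau\in\mathbb R^2}\|\hat I_n(\cdot+\tau)-J\|_\infty\le 1/d .$$
2. *The total variation distance between $P_I$ and $P_{-I}$ is negligibly close to $1$.*

The bound on $\nabla z_\beta$ makes $x\mapsto x-z_\beta(x)$ a diffeomorphism with small strain. The MAP estimator searches all admissible templates and is not given $A$. The algorithms below are given $A$, so they know the template up to its sign.

**Theorem 2 (Lower bound).** *There is an absolute constant $c$ such that LWE($c$) implies the following for the models and templates of Theorem 1. Let $A$ be uniform and let $n$ be bounded by any polynomial in $d$. Then $(A,y_1^n)$ with images drawn from $P_I$ is indistinguishable from $(A,y_1^n)$ with images drawn from $P_{-I}$.*

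**Corollary 1.** *Assume LWE($c$) for this $c$. Let $A$ be uniform and let $J$ be uniform on $\{I,-I\}$.*

1. *(Estimation.) Let $\tilde I$ be an admissible template whose coefficients are computed efficiently from $A$ and polynomially many images drawn from $P_J$. Then the probability that*
$$\inf_\phi\|\tilde I\circ\phi-J\|_\infty\le1/3,$$
*where $\phi$ ranges over all bijections of the plane, is at most $1/2$ plus a negligible term.*
2. *(Classification.) For the two classes $P_I$ and $P_{-I}$, the Bayes error tends to $0$ and the error of every efficient classifier tends to $1/2$.*
3. *(E step.) Let an efficient algorithm receive $A$ and $y\sim P_I$ and return a random $\tilde\beta$. The expected total variation distance between the conditional law of $\tilde\beta$ and the posterior law of $\beta$ tends to $1$.*

## 4. The example

**4.1. Scales.** Fix a large integer $Q$ and put $t_0=d$ and $t_{j+1}=t_j^Q$ for $0\le j\le5$. The letter $C$ denotes constants that depend on neither $d$ nor $Q$. Inequalities are asserted for $Q$ large enough, and then for $d$ large enough. Thus $t_j^C/t_{j+1}\le 1/t_j$ for each of the finitely many exponents $C$ that occur. We will have $c=Q^2$ and $c_1=Q^6$.

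Put $m=d^3$ and $r=2d^2+1$. The model is as follows.

- The geometric landmarks are the sites $g_{ij}=t_4(j,i)$ with $1\le i\le m$ and $1\le j\le r$. The width $\sigma_g$ is defined by $\exp(-t_4^2/8\sigma_g^2)=1/t_2$, and $S=dt_2$.
- The domain is $D=[-2mt_4,2mt_4]^2$, the pixels are $\Lambda=D\cap t_5^{-1}\mathbb Z^2$, and $\sigma=t_1^2t_5$.
- The photometric landmarks are the points of $D\cap d^{-2}\mathbb Z^2$ at distance at least $1$ from $\partial D$. We take $\sigma_p=1/d$ and $R=t_1^4$.

**4.2. The deformation model.** Add empty sites in columns $0$ and $r+1$, with $\beta_{i0}=\beta_{i,r+1}=0$. Define

$$(u_{ij},v_{ij})=(-1)^{i+j}\beta_{ij}/t_2 .$$

The off-diagonal entries of $M_g$ are at most $t_2^{-4}$. Hence the covariance of $(u,v)\in\mathbb R^{2mr}$ lies between $\frac12d^2\,\mathrm{Id}$ and $2d^2\,\mathrm{Id}$.

Let $A\in\{0,1\}^{m\times r}$ and put $A_{i,r+1}=0$. We use the following set $\mathcal E$ of edges. Each edge $e$ has a midpoint $x_e$, a wave vector $\xi_e$ and a *phase* $\theta_e=\theta_e(\beta)$.

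- For $i\le m$ and $j\le r+1$, the edge from site $(i,j-1)$ to site $(i,j)$ has $\xi_e=(-1)^{i+j}(A_{ij},1)$ and phase
$$H_{ij}=A_{ij}(u_{ij}-u_{i,j-1})+v_{ij}-v_{i,j-1}.$$
- For $i<m$ and $j\le r$, the edge from $(i,j)$ to $(i+1,j)$ has $\xi_e=(-1)^{i+j+1}(1,0)$ and phase
$$V_{ij}=u_{i+1,j}-u_{ij}.$$

We write $*$ for the last edge of the first row, so that $\theta_*=H_{1,r+1}$ and $|\xi_*|=1$. Put $\mathcal E'=\mathcal E\setminus\{*\}$.

Call $\beta$ *regular* if $|\beta|\le d^5t_2$. This fails with probability at most $\exp(-d^2)$. At $x_e$, the kernel gives weight $1/t_2$ to the two ends of $e$ and at most $t_2^{-5}$ to any other site. So for regular $\beta$,

$$|z_\beta(x_e)|\le d^C,\qquad|\xi_e\cdot z_\beta(x_e)-\theta_e|\le1/t_2,\qquad\|\nabla z_\beta\|_\infty\le t_2^C/t_4. \tag{2}$$

With the convention $V_{i0}=0$, define linear forms on $\mathbb R^{\mathcal E}$ by

$$Z_i=\sum_{j=1}^{r+1}H_{ij}-\sum_{j=1}^rA_{ij}\sum_{i'<i}(V_{i'j}-V_{i',j-1}),\qquad 1\le i\le m.$$

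Their coefficients are in $\{0,\pm1\}$. The sums telescope and give

$$Z(\theta(\beta))=Aw,\qquad\text{where } w_j=u_{1j}-u_{1,j-1},\quad 1\le j\le r. \tag{3}$$

The variables $v_{ij}$ act as masks that split a long sum into local pieces, as in the randomized encodings of [3].

Call $A$ *good* if there are $\nu,\nu'\in\mathbb Z^{\mathcal E'}$, with entries bounded by $m$, such that

$$\nu\cdot\theta(\beta)=\theta_*(\beta)\ \text{ and }\ \nu'\cdot\theta(\beta)=0\ \text{ for all }\beta,\qquad\sum_e\nu'_e\ \text{ is odd}. \tag{4}$$

**Lemma 1.** *A uniform $A$ is good with probability $1-o(1)$.*

*Proof.* Fix a set of $M$ rows. Call row $i$ of this set isolated if no $\kappa\in\{0,\pm1\}^m$ supported on the set has $\kappa_i=1$ and $\kappa^tA=0$. Distinct subsets of isolated rows have distinct sums, so there are at most $r\log_2(M+1)$ isolated rows. By exchangeability, a given row is isolated with probability at most $r\log_2(M+1)/M$. This is $o(1)$ when $M\ge m/3$.

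Apply this to row $1$ among all rows. By (3), $\sum_i\kappa_iZ_i$ vanishes on every $\theta(\beta)$. Its coefficient on the edge $*$ is $1$, which gives $\nu$.

With probability $1-o(1)$ there is an even $i$ with $A_{i1}=1$. Let $i_0$ be the first one, and apply the bound to row $i_0$ in the set formed by $i_0$ and the odd rows other than $1$. Given $i_0$, these rows are uniform conditionally on an event of probability $1/2$, so the bound is at most doubled. Let $\nu'$ be the coefficient vector of the resulting form $\sum_i\kappa_iZ_i$.

The coefficients of $Z_i$ add up to $r+1-(i-1)A_{i1}$. This is even for odd $i$ and odd for $i=i_0$. Hence $\sum_e\nu'_e$ is odd. □

**4.3. The template model.** The ridge profile must be almost nonnegative, while its odd moments of low order vanish.

**Lemma 2.** *There are integers $\omega_1,\dots,\omega_b\in[1,d)$ such that $f(t)=b^{-1}\sum_l\cos(2\pi\omega_lt)$ satisfies $\min f\ge-o(1)$, and no sum of an odd number $j\le\sqrt{\log d}$ of terms $\pm\omega_l$, with repetitions allowed, is zero.*

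*Proof.* Take $b=\lceil\log^3d\rceil$ and draw the $\omega_l$ independently, with probabilities proportional to $d-\omega$. Positivity of the Fejér kernel gives $\mathbb Ef(t)\ge-1/(d-1)$.

By Hoeffding's inequality, with probability $1-o(1)$ we have $f\ge\mathbb Ef-(\log d)^{-1/2}$ at all multiples of $d^{-2}$. Since $f$ is $2\pi d$-Lipschitz, the first claim follows.

A signed sum of odd length has a nonzero coefficient on some $\omega_l$, so it vanishes with probability at most $2/d$. There are $d^{o(1)}$ such sums to consider. □

Fix these frequencies. Place one patch on each edge:

$$\bar I(x)=\sum_{e\in\mathcal E}a_e\,G\Big(\frac{x-x_e}{\ell_e}\Big)f_e\big(\xi_e\cdot(x-x_e)\big),$$

$$(a_e,\ell_e,f_e)=\begin{cases}(1,\ t_1,\ f)&\text{for } e=*\ \text{ (the ridges)},\\ (t_1^3/t_3,\ t_3,\ \cos(2\pi\,\cdot))&\text{for } e\in\mathcal E'\ \text{ (the background)}.\end{cases}$$

**Lemma 3.**

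1. *There is an admissible $I$ with $\|I-\bar I\|_\infty\le2^{-d}$.*
2. *Every admissible $J$ satisfies $\|J\|_\infty+\|\nabla J\|_\infty+\|J\|_2\le t_1^C$, and $|J|\le2^{-d}$ outside $D$.*
3. *If $h$ is a difference of translates of two admissible templates, then $\|\nabla h\|_\infty\le2\pi d^2\|h\|_\infty+2^{-d}$.*

*Proof.* See appendix B. □

This defines $I=I^A$. The background is bounded by $t_1^C/t_3$ and $\max f=f(0)=1$, so (1) holds. The bound on $\nabla z_\beta$ in Theorem 1 follows from (2).

**4.4. Reading the phases.** Let $\chi(x)=(1-|x|^2)_+^2$ and $c_0=\frac12\int G\chi>0$. For $e\in\mathcal E'$ define

$$\gamma_e(x)=t_3^{-1}\chi\Big(\frac{x-x_e}{t_3}\Big)\exp\big(2\pi\mathrm i\,\xi_e\cdot(x-x_e)\big),\qquad c_e(J)=\int J\gamma_e,$$

$$Y_e=t_5^{-2}\sum_{x\in\Lambda}y(x)\gamma_e(x),\qquad\hat\theta_e=\frac{\arg Y_e}{2\pi}\in\mathbb T .$$

**Lemma 4.** *We have $|c_e(I)-c_0t_1^3|\le1$. For any admissible template $J$, outside an event of probability at most $2^{-d}$,*

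$$|Y_e-c_e(J)\exp(2\pi\mathrm i\theta_e)|\le dt_1^2\qquad\text{for all }e\in\mathcal E'.$$

*Proof.* The patch on $e$ contributes

$$\tfrac12t_1^3\int G(x)\chi(x)\big(1+\exp(4\pi\mathrm i\,t_3\,\xi_e\cdot x)\big)dx=c_0t_1^3+O(t_1^3/t_3)$$

to $c_e(I)$, by one integration by parts. The other patches are centered at distance at least $t_4/2$. Their contribution is negligible, as is that of $I-\bar I$.

The noise in $Y_e$ is Gaussian with second moment $\sigma^2t_5^{-4}\sum_x|\gamma_e(x)|^2\le Ct_1^4$. Its modulus is at most $dt_1^2/2$ for all $e$, with the required probability.

For the signal, let $\beta$ be regular and use (2) and Lemma 3(2). Replacing $z_\beta(x)$ by $z_\beta(x_e)$ on the support of $\gamma_e$ costs $t_3^C/t_4$. Replacing the sum by an integral costs $t_3^C/t_5$. We are left with $\int J(x)\gamma_e(x+z_\beta(x_e))\,dx$. By Cauchy–Schwarz, removing the shift from $\chi$ costs $t_1^C/t_3$, and replacing $\xi_e\cdot z_\beta(x_e)$ by $\theta_e$ costs $t_1^C/t_2$. The total is less than $1$. □

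*Proof of Theorem 1(2).* By Lemma 4, outside an event of negligible probability, for all $e\in\mathcal E'$,

$$\hat\theta_e=\theta_e+O(d/t_1)\ \text{ under }I,\qquad\hat\theta_e=\theta_e+\tfrac12+O(d/t_1)\ \text{ under }-I. \tag{5}$$

If $A$ is good, (4) shows that $\nu'\cdot\hat\theta\in\mathbb T$ is within $d^C/t_1$ of $0$ in the first case and of $1/2$ in the second. □

In the same way, $\nu\cdot\hat\theta$ gives the phase of the ridges. Appendix A uses this to prove Theorem 1(1).

## 5. The lower bound

In this section $A$ is uniform and LWE($Q^2$) is assumed, so the LWE noise rate is $1/t_2$.

**5.1. The phases are pseudorandom.** Let $X=(X',X'')$ be standard Gaussian in $\mathbb R^{2mr}\times\mathbb R^m$, and put $\beta=\Gamma_g^{1/2}X'$. If $|X|\le d^3$, then $\beta$ is regular, and $|X|>d^3$ has probability at most $\exp(-d^2)$.

Define the linear map $\Theta(X)\in\mathbb R^{\mathcal E}$ by adding $2X_i''/t_2$ to the coordinate $H_{i,r+1}$ of $\theta(\beta)$, for each $i$. This extra noise is not part of the model and will be cancelled in section 5.2. Let $U$ be uniform on $\mathbb T^{\mathcal E}$ and independent of everything else.

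**Lemma 5.** *For fixed $\lambda\in[1/2,1]$, the pairs $(A,\Theta(\lambda X)\bmod1)$ and $(A,U)$ are indistinguishable.*

*Proof.* The covariance of $\lambda(u,v)$ is at least $d^2\,\mathrm{Id}/8$. The Fourier coefficient of its density modulo $1$ at $k\in\mathbb Z^{2mr}$ is therefore at most $\exp(-\pi^2d^2|k|^2/4)$. The sum over $k\ne0$ is negligible, so we may take this vector to be uniform on the torus.

The map $(u,v)\mapsto(w,V,(H_{ij})_{j\le r})$ is integral, and so is its inverse, which is given by successive sums. These variables are thus independent and uniform modulo $1$. Likewise, $(V,(H_{ij})_{j\le r},Z)$ is an efficiently invertible automorphism of $\mathbb T^{\mathcal E}$. By (3), it suffices to show that

$$(A,\ Aw+2\lambda X''/t_2\bmod1),\qquad w\text{ uniform on }\mathbb T^r, \tag{6}$$

is indistinguishable from $A$ paired with an independent uniform vector.

We use the binary expansion device of [6]. Let $(\bar A,B)$ be an LWE challenge. Form $A$ from the binary digits of $\bar A$, which fill $d\log_2N\le r$ columns, and complete it with random bits. Then $A$ is uniform. Moreover $\bar As/N=Aw^0$, where $w^0$ lists the numbers $2^ls_j/N$, followed by zeros.

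Add to $B$ the vector $Aw^1$, with $w^1$ uniform on $\mathbb T^r$, and independent Gaussian noise of variance $(4\lambda^2-1)/t_2^2$. An LWE challenge becomes (6), since $w^0+w^1$ is uniform and independent of $A$ and the noise. A uniform challenge stays uniform. □

**5.2. From phases to images.** For $\vartheta\in\mathbb T^{\mathcal E}$, define $F=\sum_eF_e\in\mathbb R^\Lambda$ by

$$F_e(\vartheta,X)(x)=\frac{a_e}\sigma\,G\Big(\frac{x-x_e-z_\beta(x)}{\ell_e}\Big)\,f_e\Big(\xi_e\cdot(x-x_e)-\vartheta_e+\Theta_e(X)-\xi_e\cdot z_\beta(x)\Big).$$

An image with template $\bar I$, divided by $\sigma$, is exactly $F(\Theta(X),X)+\epsilon$. The first argument of $F$ carries the fast dependence on the deformation. The dependence on the second is slow.

**Lemma 6.** *For all $\vartheta$, all $|X|\le d^3$, all $\lambda\in[0,1]$ and all $j\ge1$,*

$$|\partial_\lambda^jF(\vartheta,\lambda X)|\le C_jd^{-j},\qquad|F_*(\vartheta,X)|\le C/t_1,$$

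*where $|\cdot|$ is the Euclidean norm on $\mathbb R^\Lambda$.*

*Proof.* Put $\varrho=|x-x_e|/\ell_e$. The quantities $z_\beta(x)$ and $\Theta_e(X)-\xi_e\cdot z_\beta(x)$ are linear in $X$. By (2),

$$|z_\beta(x)|/\ell_e+d\,|\Theta_e(X)-\xi_e\cdot z_\beta(x)|\le\eta_e(1+\varrho),$$

where $\eta_*=d^C/t_1$ and $\eta_e=d^C/t_2$ for $e\in\mathcal E'$. In particular, the argument of $G$ has norm at least $\varrho/2-1$ for every $\lambda\in[0,1]$.

We have $|f_e^{(j)}|\le(2\pi d)^j$ and $|\nabla^jG(x)|\le C_j\exp(-|x|)$. Leibniz's rule gives, for $j\ge0$,

$$|\partial_\lambda^jF_e(\vartheta,\lambda X)(x)|\le C_j\sigma^{-1}a_e\eta_e^j(1+\varrho)^j\exp(-\varrho/2).$$

Summing squares over the pixels bounds the norm by $C_j\sigma^{-1}a_e\ell_et_5\eta_e^j$. This is $C_jt_1^{-1}\eta_*^j$ for the ridges and $C_jt_1\eta_e^j$ for a background patch. Since $|\mathcal E|\le d^C$, the lemma follows. □

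Simply dropping the second argument of $F$ would give only an inverse polynomial error bound per image. That is not enough against an arbitrary polynomial number of images. Instead we decorrelate the two arguments and extrapolate in the correlation. Taylor truncation followed by interpolation is used for a different average case reduction in [7].

**Lemma 7.** *The pairs $(A,F(\Theta(X),X)+\epsilon)$ and $(A,F(U,X)+\epsilon)$ are indistinguishable.*

*Proof.* Let $T\in[0,1]$ be the acceptance probability of an efficient test. Put $\psi(\vartheta,X)=\mathbb E_\epsilon T(A,F(\vartheta,X)+\epsilon)$, leaving the dependence on $A$ implicit. With $\tilde X$ an independent copy of $X$, define

$$\Delta(\rho)=\mathbb E\,\psi\big(\Theta(\rho X+\sqrt{1-\rho^2}\,\tilde X),X\big)-\mathbb E\,\psi(U,X),\qquad0\le\rho\le1.$$

We must show that $\Delta(1)$ is negligible.

*Step 1: $\Delta(\rho)$ is negligible for each fixed $\rho\le1/2$.* Given $(A,\vartheta)$, draw $X$ and $\epsilon$ and run the test on $F(\vartheta+\rho\Theta(X),X)+\epsilon$. This is an efficient test for the pairs of Lemma 5 with $\lambda=\sqrt{1-\rho^2}$, and its advantage is $|\Delta(\rho)|$.

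*Step 2: $\psi$ is nearly polynomial in $X$.* Consider the function $p\mapsto\mathbb E_\epsilon T(A,p+\epsilon)$. Its $j$th derivative along a unit vector $a$ is $\mathbb E_\epsilon[T(A,p+\epsilon)\,\mathrm{He}_j(a\cdot\epsilon)]$, where $\mathrm{He}_j$ is the Hermite polynomial. This is bounded by $\sqrt{j!}$. By polarization, the $j$th differential has norm at most $C_j$, whatever the dimension. The chain rule and Lemma 6 now give

$$|\partial_\lambda^j\psi(\vartheta,\lambda X)|\le C_jd^{-j}\qquad\text{for }|X|\le d^3,\ \lambda\in[0,1].$$

Fix $L$, and let $\psi_L(\vartheta,\cdot)$ be the Taylor polynomial of $\psi(\vartheta,\cdot)$ at $0$, of degree $L-1$. On the ball $|X|\le d^3$ we have $|\psi-\psi_L|\le C_Ld^{-L}$. The homogeneous parts of $\psi_L$ are bounded by $C_L$ on that ball, so $|\psi_L|\le C_L(1+|X|)^L$ everywhere. The Gaussian tail bound then yields, uniformly in $A$,

$$\mathbb E_X\sup_\vartheta|\psi(\vartheta,X)-\psi_L(\vartheta,X)|\le C_Ld^{-L}.$$

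Define $\Delta_L$ like $\Delta$, with $\psi_L$ in place of $\psi$. Then $|\Delta-\Delta_L|\le C_Ld^{-L}$ on $[0,1]$.

*Step 3: extrapolation.* The pair $(X,\rho X+\sqrt{1-\rho^2}\,\tilde X)$ is exchangeable. Hence

$$\Delta_L(\rho)=\mathbb E\,\psi_L\big(\Theta(X),\rho X+\sqrt{1-\rho^2}\,\tilde X\big)-\mathbb E\,\psi_L(U,X).$$

Integrating in $\tilde X$ removes the odd powers of $\sqrt{1-\rho^2}$. So $\Delta_L$ is a polynomial in $\rho$ of degree less than $L$. Lagrange interpolation at the points $l/(2L)$, $0\le l<L$, gives

$$|\Delta(1)|\le C_Ld^{-L}+C_L\max_{0\le l<L}\Big|\Delta\Big(\frac l{2L}\Big)\Big| .$$

The last term is negligible by step 1, and $L$ is arbitrary. □

The remaining step is the moment comparison used for multi-reference alignment in [4].

**Lemma 8.** *Let $y^\circ=F(U,X)+\epsilon$. Uniformly in $A$, the total variation distance between the laws of $y^\circ$ and $-y^\circ$ is negligible.*

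*Proof.* For $e\in\mathcal E'$, adding $1/2$ to $U_e$ changes the sign of $F_e$. So $-y^\circ$ has the law of $\sum_{e\in\mathcal E'}F_e-F_*+\epsilon$.

Condition on $(U_e)_{e\in\mathcal E'}$ and on $X$, which we may assume satisfies $|X|\le d^3$. It remains to compare $p+\epsilon$ with $-p+\epsilon$, where $p=F_*$ is a function of $U_*$ with $|p|\le C/t_1$.

Each coordinate of $p$ is a linear combination of the functions $\exp(\pm2\pi\mathrm i\,\omega_lU_*)$. Let $p'$ be an independent copy of $p$. By Lemma 2,

$$\mathbb E(p\cdot p')^j=|\mathbb E\,p^{\otimes j}|^2=0\qquad\text{for odd }j\le\sqrt{\log d}.$$

The two laws have densities $L_\pm(y)=\mathbb E\exp(\pm y\cdot p-|p|^2/2)$ with respect to the standard Gaussian measure. In $L^2$ of that measure,

$$\|L_+-L_-\|^2=4\,\mathbb E\sinh(p\cdot p')\le4\sum_{j>\sqrt{\log d}}\frac{(C/t_1)^{2j}}{j!}.$$

This is negligible, and it bounds the square of the $L^1$ distance. □

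*Proof of Theorem 2.* By Lemma 3(1), replacing $I$ by $\bar I$ changes the law of an image negligibly in total variation. The law $P_{-\bar I}$ is the image of $P_{\bar I}$ under $y\mapsto-y$. Lemmas 7 and 8 therefore give the theorem for $n=1$.

For general $n$, change the images from one law to the other, one at a time. Both laws can be sampled efficiently given $A$. So a test with advantage $\delta$ on $n$ images gives an efficient test with advantage at least $\delta/n$ on one image. □

**5.3. Estimation, classification and the E step.**

*Proof of Corollary 1.* (1) By Lemma 3(2), $\max_\Lambda\tilde I=\sup\tilde I+o(1)$, and this maximum is efficiently computable. The supremum is invariant under bijections. On the event in the statement, (1) shows that $\sup\tilde I\ge2/3-o(1)$ if $J=I$, and $\sup\tilde I\le1/3+o(1)$ if $J=-I$. Comparing $\max_\Lambda\tilde I$ with $1/2$ then identifies $J$, and Theorem 2 applies.

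(2) This is Theorem 1(2) together with Theorem 2. Labeled training images do not help, since the classifier can simulate them from $A$.

(3) Consider the efficient test that runs the sampler and accepts if $\theta_e(\tilde\beta)$ is within $d^2/t_1$ of $\hat\theta_e$ in $\mathbb T$ for all $e\in\mathcal E'$.

Under $P_I$, an exact posterior draw has the same joint law with $y$ as $\beta$, so by (5) it passes with probability $1-o(1)$. If the expected distance in the statement is $1-\delta$, the test thus accepts with probability at least $\delta-o(1)$.

If $A$ is good, acceptance forces $\nu'\cdot\hat\theta$ to be within $d^C/t_1$ of $0$. By (4) and (5), this has probability $o(1)$ under $P_{-I}$. Lemma 1 and Theorem 2 give $\delta=o(1)$. □

## 6. Discussion

Under LWE, no general polynomial time procedure matches the MAP estimator of [1], even if it may use polynomially more images. In particular, Corollary 1(3) excludes a general polynomial mixing time bound for the Monte Carlo E step, for any Markov chain with efficient transitions and efficient initialization.

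The background tends to zero uniformly, yet the MAP estimator owes its success to it. If we set $a_e=0$ on $\mathcal E'$, then $F$ depends on $\vartheta$ only through $\vartheta_*$. The law of $\Theta_*(\lambda X)$ modulo $1$ is negligibly close to uniform in total variation. Lemmas 7 and 8 then apply to arbitrary tests, with no computational assumption, and no procedure at all finds the sign from polynomially many images.

The example has limitations. Its polynomial exponents are very large, the noise per pixel is high, and the geometric landmarks are spaced of order $\sqrt{\log d}$ kernel widths apart. The templates are designed to be hard, so the result says nothing about handwritten digits or anatomical images. It shows that a polynomial time guarantee needs more than smooth kernels, diffeomorphisms of small strain and a known, well conditioned covariance. We do not know whether a similar gap occurs when the landmark spacing is comparable to the kernel width.

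## Appendix A. Proof of Theorem 1(1)

Let $A$ be good. By the symmetry $(y,\alpha)\mapsto(-y,-\alpha)$, we may assume that the true template is $I$. Write $\mathrm{Hel}(J,J')$ for the $L^2$ distance between the square roots of the densities of $P_J$ and $P_{J'}$. The theorem follows from the next two lemmas. The first is the standard covering argument for maximum likelihood.

**Lemma 9.** *If $n\ge t_6$, then $\mathrm{Hel}(\hat I_n,I)\le2n^{-1/4}$ with probability $1-o(1)$.*

*Proof.* On the ball $|\alpha|\le R$, the log-density of $y$ given $\beta$ is Lipschitz in $\alpha$ with constant $B(y)=t_5^C(1+|y|)$, uniformly in $\beta$. The same is then true of $\log q(y|\alpha)$. Under any admissible template, $\mathbb EB(y)\le t_5^C$. Since $\mathrm{Hel}^2$ is bounded by the Kullback divergence,

$$\mathrm{Hel}(I_\alpha,I_{\alpha'})^2\le t_5^C|\alpha-\alpha'|.$$

Take a $1/n$-net of the ball with at most $(3Rn)^{k_p}$ points, and let $\alpha'$ be a point of the net nearest to $\hat\alpha_n$. Then $\mathrm{Hel}(\hat I_n,I_{\alpha'})\le n^{-1/4}$.

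The penalty $\frac12\alpha^tM_p\alpha$ is at most $t_5^C$ on the ball. By Markov's inequality, $n^{-1}\sum_iB(y_i)\le t_5^C$ with probability $1-o(1)$. On this event, the log-likelihood ratio of $I_{\alpha'}$ against $I$ is at least $-t_5^C$.

For a fixed $J$ with $\mathrm{Hel}(J,I)\ge n^{-1/4}$, the square root of the likelihood ratio has mean at most $\exp(-\sqrt n/2)$. So the probability that some such point of the net reaches the level $-t_5^C$ is at most

$$(3Rn)^{k_p}\exp(t_5^C-\sqrt n/2).$$

Since $k_p\le t_5$, this is $o(1)$ uniformly in $n\ge t_6$. □

**Lemma 10.** *If $J$ is admissible and $\mathrm{Hel}(J,I)\le2t_6^{-1/4}$, then $\|J-I(\cdot-\tau\xi_*)\|_\infty\le1/d$ for some $\tau\in[0,1)$.*

*Proof.* *Step 1: the background registers the ridges under $P_J$.* By Lemma 4, the event that $|Y_e|\ge c_0t_1^3/2$ for all $e\in\mathcal E'$ has probability $1-o(1)$ under $P_I$, and hence under $P_J$. Lemma 4 applied to $J$ then forces $|c_e(J)|\ge c_0t_1^3/4$ for all $e$.

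Consequently, outside an event of probability $2^{-d}$, we have $\hat\theta_e=\theta_e+\arg c_e(J)/2\pi+O(d/t_1)$. By (4), there is a constant $\tau_J\in[0,1)$ such that

$$\nu\cdot\hat\theta=\theta_*+\tau_J+O(d^C/t_1)\pmod1. \tag{7}$$

By (5) we may take $\tau_I=0$.

*Step 2: a predictor for each pixel.* Call $x\in\Lambda$ near if $|x-x_*|\le t_2$, and far otherwise. Put $\pi_x=0$ at far pixels and

$$\pi_x(y)=G\Big(\frac{x-x_*}{t_1}\Big)f\big(\xi_*\cdot(x-x_*)-\nu\cdot\hat\theta\big)$$

at near pixels. We claim that

$$\mathbb E_J\big[\pi_x-I(x-z_\beta(x)-\tau_J\xi_*)\big]^2\le\delta_x^2,\qquad\delta_x=\begin{cases}d^C/t_1&x\text{ near},\\ t_1^C/t_3&x\text{ far}.\end{cases} \tag{8}$$

Both terms in the bracket are bounded, so we may assume (2) and (7). The background contributes at most $t_1^C/t_3$. At a near pixel, the envelope of the ridges differs from that in $\pi_x$ by at most $d^C/t_1$. So does the argument of $f$ modulo $1$, and $f$ is $2\pi d$-Lipschitz. At a far pixel, $|x-z_\beta(x)-\tau_J\xi_*-x_*|\ge t_2/3$, so the ridges are negligible. This proves (8), for $I$ as well as for $J$.

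*Step 3: transfer from $I$ to $J$.* Near pixels lie outside the supports of all the $\gamma_e$. Hence $\pi_x$ never depends on $\epsilon(x)$, and the statistic $W_x=(y(x)-\pi_x)^2-\sigma^2$ satisfies

$$\mathbb E_JW_x=\mathbb E_J\big[J(x-z_\beta(x))-\pi_x\big]^2 .$$

By (8), $\mathbb E_IW_x\le\delta_x^2$. The second moments of $W_x$ under both laws are at most $t_5^C$. So by Cauchy–Schwarz,

$$|\mathbb E_JW_x-\mathbb E_IW_x|\le t_5^C\,\mathrm{Hel}(J,I)\le\delta_x^2.$$

Put $h=J-I(\cdot-\tau_J\xi_*)$. Using (8) again, we obtain

$$\mathbb E\,h(x-z_\beta(x))^2\le9\delta_x^2\qquad\text{for all }x\in\Lambda. \tag{9}$$

*Step 4: the uniform bound.* Suppose that $M=\|h\|_\infty>1/d$. Since $h$ is negligible outside $D$, the maximum of $|h|$ is attained within $1/t_5$ of a pixel $x$. By Lemma 3(3), $|h|\ge M/2$ on the disc of radius $1/(20d^2)$ about $x$.

The vector $z_\beta(x)$ is a centered Gaussian in the plane. So $x-z_\beta(x)$ falls in this disc with probability at least $[Cd^4(1+\mathbb E|z_\beta(x)|^2)]^{-1}$. By (9),

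$$M^2\le Cd^4\big(1+\mathbb E|z_\beta(x)|^2\big)\delta_x^2 .$$

We have $\mathbb E|z_\beta(x)|^2\le t_2^C$ everywhere. By (2) and linearity in $\beta$, it is at most $d^C$ at near pixels. In both cases $M^2\le d^C/t_1^2$, a contradiction. □

## Appendix B. Gaussian kernel approximations

*Proof of Lemma 3.* (1) Up to a translation and the factor $a_e$, each patch is an average of functions $g(x)=G(x/\ell)\exp(2\pi\mathrm i\,\xi\cdot x)$ with $|\xi|\le d$ and $\ell=\ell_e$. Comparing Fourier transforms gives

$$g(x)=\int G\Big(\frac{x-p}{\sigma_p}\Big)\,\mu\,G(p/\ell')\exp(2\pi\mathrm i\,\xi'\cdot p)\,dp,$$

where

$$\ell'^2=\ell^2-\sigma_p^2,\qquad\xi'=\frac{\ell^2}{\ell'^2}\,\xi,\qquad\mu=\frac{\ell^2}{2\pi\sigma_p^2\ell'^2}\exp\Big(2\pi^2\sigma_p^2|\xi|^2\frac{\ell^2}{\ell'^2}\Big)\le Cd^2 .$$

The integrand is a Gaussian of height at most $\mu$ and width between $1/(2d)$ and $1/d$, modulated at a frequency of at most $2d$. By Poisson summation, its Riemann sum on any translate of $d^{-2}\mathbb Z^2$ differs from the integral by at most $C\exp(-d^2)$, uniformly in $x$.

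The grid points that are not landmarks are at distance at least $t_4$ from the center of the patch. Omitting them costs at most $\exp(-d^2)$. The coefficients of the Riemann sum have Euclidean norm at most $Cd^{-4}\mu\,(d^2\ell)\le C\ell$.

Summing over the patches and taking real parts, we get an error below $2^{-d}$ and

$$|\alpha|\le C\sum_ea_e\ell_e\le d^Ct_1^3\le R.$$

(2) The sums over the landmarks of the kernels, and of the norms of their gradients, are at most $Cd^3$ at every point. This gives the uniform bounds. Cauchy–Schwarz gives

$$I_\alpha(x)^2\le Cd^3\sum_k\alpha_k^2\,G\Big(\frac{x-p_k}{\sigma_p}\Big),$$

and integrating gives the $L^2$ bound. Outside $D$ every kernel is at most $\exp(-d^2/2)$, while $\sum_k|\alpha_k|\le R\sqrt{k_p}$ is polynomially bounded.

(3) Write $h=h_1+h_2$, where $h_1$ is the part of $h$ with frequencies $|\omega|\le d^2$. The Fourier transform of $h$ is bounded by $CR\sqrt{k_p}\exp(-2\pi^2|\omega|^2/d^2)$. Hence $h_2$ and $\nabla h_2$ are bounded by $\exp(-d^2)$. Bernstein's inequality $\|\nabla h_1\|_\infty\le2\pi d^2\|h_1\|_\infty$ gives the claim. □
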